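\documentclass[11pt,reqno]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{myprop}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{myassump}{Assumption}[section]
\newtheorem{myremark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\xs}{x^{\star}}
\newcommand{\xd}{x^{\dagger}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{The Measurement Cost of Equivariance in Plug-and-Play\\ Proximal Gradient Descent Under Prior Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

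\begin{document}
\maketitle

\begin{abstract}
Averaging a mismatched denoiser over a group of image symmetries lowers its squared bias by a variance term. Xu, Li and Tang used this gain to tighten a stationarity bound for plug-and-play proximal gradient descent (PnP-PGD). We determine how large the gain can be and what it costs. For centred Gaussian mixture priors, step size $\lambda$ and data $y$, the long-run gain of every averaging rule is at most $\lambda\|y\|^2/4$, and the constant is optimal. The gain is taken out of the energy of the iterate, and this can destroy compressed sensing. Consider $K$ separated subspaces of dimension $d$ in $\R^n$, with a generic mismatch of relative size $\theta$. Plain PnP-PGD reaches relative error $O(\theta)$ from $m=O(d+\log K)$ random measurements. After averaging over a single flip, it needs order $\theta^2n$ measurements even for constant accuracy, and its error has exact order $\theta^2n/m$ when $\theta^2n\ll m\ll\theta n$. For isotropic targets, the $\theta^2n$ lower bound holds for every measurement matrix, denoising level and initialization. We also solve a Gaussian example in which averaging divides the squared bias by $d$ at every input and multiplies the stationarity floor by almost $d$.
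\end{abstract}

\section{Introduction}

In a linear inverse problem, a signal $\xs\in\R^n$ must be estimated from $y=A\xs+e$, where $A\in\R^{m\times n}$ is known and $e$ is noise. We use the data fidelity $f(x)=\frac12\|Ax-y\|^2$, whose gradient has Lipschitz constant $L_f=\|A\|^2$. PnP-PGD follows each gradient step on $f$ by a denoising step:
\begin{equation}\tag{PnP-PGD}
z_k=x_{k-1}-\lambda\nabla f(x_{k-1}),\qquad x_k=\widehat\D_\sigma(z_k).
\end{equation}
Here $\widehat\D_\sigma(z)=\E[X\mid X+\sigma Z=z]$, with $X\sim\widehat p$ and an independent $Z\sim\mathcal N(0,I)$, is the MMSE denoiser of a training prior $\widehat p$. Prior mismatch means that $\widehat p$ differs from the law $p$ of $\xs$.

When $p$ is invariant under a finite group $\G$ of orthogonal matrices, the equivariant method EPnP-PGD \cite{terris} replaces $\widehat\D_\sigma$ by the average of the maps
\[
\D_T(z):=T^\top\widehat\D_\sigma(Tz),\qquad T\in\G .
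\]
Xu, Li and Tang \cite[Theorem 2.3]{xlt} observe that this subtracts a variance term from the mismatch error in their stationarity bound. We ask how far that improvement can go, and whether it reaches the reconstruction.

\section{Theory}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Work} & \textbf{Method} & \textbf{Quantity} & \textbf{Bounds}\\
\midrule
\multicolumn{4}{l}{\emph{Without group averaging}}\\
\cite{xu2020,hurault} & PnP-PGD & stationarity & upper\\
\cite{shoushtari} & PnP-ADMM & stationarity under mismatch & upper\\
\cite{xlt,xlt2} & PnP-PGD & stationarity under mismatch & upper\\
\midrule
\multicolumn{4}{l}{\emph{With group averaging}}\\
\cite{terris} & EPnP & denoising risk, Lipschitz constant & upper\\
\cite{renaud} & equivariant RED & stationarity, inexact denoiser & upper\\
\cite{xlt} & EPnP-PGD & stationarity under mismatch & upper\\
This paper & EPnP-PGD & gain, error, number of measurements & lower and upper\\
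\bottomrule
\end{tabular}
\caption{Guarantees for PnP methods with and without group averaging.}
\label{tab}
\end{table}

Table~\ref{tab} lists the closest results. The nearest precursor is \cite[Proposition 2]{terris}: averaging strictly lowers the Lipschitz constant of a linear denoiser whose leading singular component is simple and not equivariant. There this contraction is a source of stability. We quantify it for nonlinear denoisers and show that the data must compensate for it. That an average of proximal maps carries a variance penalty is known from the proximal average \cite{bauschke}; see also the analysis of cycle spinning in \cite{kamilov}. Recovery from a union of subspaces by projected gradient steps is classical \cite{blumensath}, with steps much longer than $1/L_f$. We know of no earlier measurement lower bound for equivariant PnP. Our contributions are the following.
\begin{itemize}
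\item We prove a sharp ceiling on the gain, for every way of weighting the group (Theorem~\ref{thm:gain}).
\item We show that a generic small mismatch forces EPnP-PGD to use a number of measurements proportional to $n$ (Proposition~\ref{prop:generic} and Theorem~\ref{thm:collapse}).
\item We give matching upper bounds, and show that plain PnP-PGD with the same denoiser avoids this cost (Theorem~\ref{thm:sharp}).
\item We compute the exact effect of averaging on the stationarity floor in an example that meets all the assumptions of \cite{xlt} (Theorem~\ref{thm:example}).
\end{itemize}

\subsection{A Ceiling on the Equivariance Gain}

We study the iteration
\begin{equation}\label{eq:iter}
z_k=x_{k-1}-\lambda\nabla f(x_{k-1}),\qquad x_k=\sum_{T\in\G}\pi_k(T)\,\D_T(z_k),
\end{equation}
where $\lambda>0$ and each $\pi_k$ is a probability vector. \emph{Plain PnP-PGD} puts all the mass on the identity, and \emph{EPnP-PGD} uses uniform weights. \emph{Random EPnP-PGD} \cite{terris} puts all the mass on a fresh uniform element of $\G$ at each step. We write $\E_T$ for the uniform average over $\G$, and $\xd=A^+y$ for the minimum-norm minimizer of $f$.

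The \emph{gain} at step $k$ is
\[
\Var_k:=\sum_T\pi_k(T)\|\D_T(z_k)-x_k\|^2 .
\]
If $\D_\sigma$ is the MMSE denoiser of $p$, then
\[
\|x_k-\D_\sigma(z_k)\|^2=\sum_T\pi_k(T)\|\D_T(z_k)-\D_\sigma(z_k)\|^2-\Var_k .
\]
For uniform weights, $\Var_k$ is the term subtracted in \cite[Theorem 2.3]{xlt}.

\begin{myassump}\label{as:gmm}
The training prior is $\widehat p=\sum_{j=1}^Kq_j\,\mathcal N(0,\Sigma_j+\tau^2I)$, with $q_j>0$, $\Sigma_j\succeq0$ and $\tau\ge0$. We write $\widehat V_j$ for the range of $\Sigma_j$ and put $\widehat S=\bigcup_j\widehat V_j$.
\end{myassump}
This class includes band-limited priors, block-sparse priors, and Bernoulli--Gaussian priors in any dictionary. Their denoisers may be nonlinear and expansive.

\begin{mythm}\label{thm:gain}
Let $\lambda L_f\le1$ and $\sigma>0$.
\begin{itemize}
\item[(i)] Under Assumption~\ref{as:gmm}, for all $x_0$, all weights $\pi_k$ and all $t\ge1$,
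\[
\frac1t\sum_{k=1}^t\Var_k\le\Gamma_t:=\frac{\lambda\|y\|^2}{4}+\frac1t\Big(\frac12\|x_0\|^2+\lambda f(x_0)\Big).
\]
The constant $1/4$ is optimal, even for uniform weights. If $\tau=0$, then also
\begin{equation}\label{eq:nocancel}
\frac1t\sum_{k=1}^t\|x_k-\xs\|^2\ge\min_{T\in\G}\dist^2(T\xs,\widehat S)-\Gamma_t .
\end{equation}
\item[(ii)] Let $\widehat p$ be any probability measure, and define $\rho_\sigma\ge0$ by $\rho_\sigma^2=-2\sigma^2\log\int e^{-\|x\|^2/2\sigma^2}d\widehat p(x)$. Then EPnP-PGD started at $x_0=0$ satisfies, for all $k\ge1$,
\[
\max\Big\{\Var_k+\|z_k-x_k\|^2,\ \E_T\dist^2(Tz_k,\supp\widehat p)\Big\}\le\big(\sqrt\lambda\,\|y\|+\rho_\sigma\big)^2 .
\]
\end{itemize}
\end{mythm}

In (ii), $\rho_\sigma\to0$ as $\sigma\to0$ whenever the blank image belongs to the support. For noiseless pixel sampling of a stationary signal, $\lambda\|y\|^2$ is on average at most a fraction $m/n$ of the signal energy. The sampling ratio therefore limits the gain, however large the group or the bias.

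The weights in (i) may depend on the iterates. So (i) covers the geometric median of the outputs $\D_T(z_k)$. It also covers exact training with data augmentation, for which $\pi_k(T)$ is proportional to the likelihood of $Tz_k$. By \eqref{eq:nocancel}, no such rule beats the approximation error of the best single orientation by more than $\lambda\|y\|^2/4$ in the long run.

\subsection{A Lower Bound on the Number of Measurements}

Uniform averaging cannot choose its gain. If the orientations disagree in every direction, the only way to respect the ceiling is to shrink the iterate.

\begin{mydef}[Anisotropy]
The anisotropy of $\widehat S$ is
\[
\alpha:=\min_{\|z\|=1}\big(\E_T\dist^2(Tz,\widehat S)\big)^{1/2}\in[0,1].
\]
\end{mydef}

A nonzero invariant model has $\alpha=0$. The next result says that nearly every perturbation of size $\theta$ has anisotropy at least of order $\theta$.

\begin{myprop}\label{prop:generic}
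Suppose that $\G$ contains an element $T_0$ with $|\tr T_0|\le n/2$. Let $V_1,\dots,V_K$ be subspaces of dimension at most $d$. Let $0<\theta\le1/6$ and $n\ge40\,(\log K+d\log(49/\theta))$. Put $\widehat V_j=(I+\theta W)V_j$, where $W$ has independent $\mathcal N(0,1/n)$ entries. With probability at least $1-2e^{-n/20}$,
\[
\|W\|\le3\qquad\text{and}\qquad\alpha\ge\theta/17 .
\]
\end{myprop}
Any pixel permutation that moves at least half the pixels can serve as $T_0$. One flip is enough.

\begin{mythm}\label{thm:collapse}
Let Assumption~\ref{as:gmm} hold with $\alpha>0$. Let $A$, $y$ and $\sigma>0$ be arbitrary, and put $c=\sigma^2/(\sigma^2+\tau^2)$.
\begin{itemize}
\item[(i)] If $\lambda L_f\le2$, then EPnP-PGD and random EPnP-PGD satisfy, from every $x_0$,
\[
\E\|x_k-\xd\|^2\le\Big(1-\frac{c\alpha^2}{4}\Big)^k\|x_0-\xd\|^2+\frac{10}{\alpha^2}\|\xd\|^2 .
\]
\item[(ii)] If $\tau>0$, then for every $\lambda>0$, every fixed point $x$ of EPnP-PGD satisfies
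\[
\|x\|\le\Big(1+\frac{\sigma^2}{\tau^2}\Big)\frac{\|\xd\|}{\alpha}.
\]
\end{itemize}
\end{mythm}
Part (ii) also applies to equivariant PnP-ADMM, which has the same fixed points.

\begin{mycor}\label{cor:meas}
In Theorem~\ref{thm:collapse}(i), let $y=A\xs$, with $\xs\sim p$ and $x_0$ both square integrable. Assume one of the following:
\begin{itemize}
\item[(a)] $\E[\xs(\xs)^\top]$ is a multiple of the identity, and $A$ is any matrix with $m$ rows;
\item[(b)] all pixels of $\xs$ have the same second moment, and $A$ selects any $m$ pixels.
\end{itemize}
Then
\[
\liminf_{k\to\infty}\big(\E\|x_k-\xs\|^2\big)^{1/2}\ge\Big(1-\frac5\alpha\sqrt{\frac mn}\Big)\big(\E\|\xs\|^2\big)^{1/2}.
\]
\end{mycor}
Thus relative error $1/2$ requires $m\ge\alpha^2n/100$, for every $\sigma$ and even if the method starts at $x_0=\xs$. When $m\ll\alpha^2n$, it does essentially no better than returning the blank image.

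\begin{myremark}
The shrinkage does not depend on Gaussian components. If $\widehat p$ is any prior supported in $\widehat S$, then Theorem~\ref{thm:gain}(ii) gives $\|x_k\|\le2(\sqrt\lambda\|y\|+\rho_\sigma)/\alpha$ for all $k$.
\end{myremark}

\subsection{Matching Bounds and Comparison with Plain PnP-PGD}

\begin{myassump}\label{as:rip}
We have $y=A\xs$ with $\xs\ne0$, and $AA^\top=I_m$. For all $T,T'\in\G$ and all $i,j$,
\[
\Big|\frac nm\|Av\|^2-\|v\|^2\Big|\le\frac{\|v\|^2}{100}\qquad\text{for } v\in\R\xs+T\widehat V_i+T'\widehat V_j .
\]
\end{myassump}
This is a restricted isometry condition. Suppose that the row space of $A$ is uniformly random. On a fixed subspace of dimension $s$, the inequality fails with probability at most $2e^{C_0s-m/C_0}$, for an absolute constant $C_0$; see \cite{dasgupta} and \cite[Lemma 5.1]{baraniuk}. If $\dim\widehat V_j\le d$, a union bound gives Assumption~\ref{as:rip} with probability at least $1-2e^{-m/C}$ once
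\begin{equation}\label{eq:m}
m\ge C\big(d+\log(K|\G|)\big),
\end{equation}
where $C$ is an absolute constant.

\begin{myassump}\label{as:sep}
The signal $\xs$ lies in one of the $d$-dimensional subspaces $V_1,\dots,V_K$, which are permuted by $\G$. The orthogonal projectors $P_j$ onto $V_j$ and $\widehat P_j$ onto $\widehat V_j$ satisfy $\|P_iP_j\|\le1/2$ for $i\ne j$, and $\|\widehat P_j-P_j\|\le\eta$, where $0<\eta\le1/100$.
\end{myassump}
In words, the target model is invariant and separated, and the training model is close to it. Only the upper bounds use this assumption.

\begin{mythm}\label{thm:sharp}
Let Assumptions~\ref{as:gmm} and \ref{as:rip} hold with $\tau=0$ and $\lambda\le1$. Put $a=\lambda m/n$ and $e_k=\|x_k-\xs\|/\|\xs\|$.
\begin{itemize}
\item[(i)] For every $\sigma>0$ and every $x_0$, EPnP-PGD and random EPnP-PGD satisfy
\[
\liminf_{t\to\infty}\frac1t\sum_{k=1}^t\E e_k\ge\frac{\alpha^2-4a^2}{4a+2\alpha^2}.
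\]
\item[(ii)] Let Assumption~\ref{as:sep} hold as well, and let $x_0=0$. For all sufficiently small $\sigma>0$,
\[
\limsup_{k\to\infty}e_k\le
\begin{cases}
4\eta&\text{for plain PnP-PGD},\\
4\eta+2\eta^2/a&\text{for EPnP-PGD, provided } a\ge100\eta^2 .
\end{cases}
\]
\end{itemize}
\end{mythm}

\begin{mycor}\label{cor:law}
In Theorem~\ref{thm:sharp}(ii), let the $\widehat V_j$ be generated as in Proposition~\ref{prop:generic}, with $\theta\le1/300$. On the event of that proposition, the error $e_\infty=\limsup_ke_k$ satisfies
\begin{align*}
\text{plain PnP-PGD:}\quad&e_\infty\le12\theta,\\
\text{EPnP-PGD:}\quad&e_\infty\ge\tfrac18\min\{1,\theta^2/(289a)\}&&\text{if } a\le\theta/68,\\
&e_\infty\le12\theta+18\theta^2/a&&\text{if } a\ge900\theta^2 .
\end{align*}
\end{mycor}

Fix $\lambda$, let $\theta$ be small, and take random measurements satisfying \eqref{eq:m}. Plain PnP-PGD then has error $O(\theta)$. For EPnP-PGD, order $\theta^2n$ measurements are necessary and sufficient for a small constant error. Order $\theta n$ measurements are necessary and sufficient for error $O(\theta)$. Between these two scales its error is $\Theta(\theta^2n/m)$. We have not optimized the constants.

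For a concrete instance, let $\G$ be generated by a flip. Split the pixels into $K=n/d$ blocks of size $d$ that the flip permutes, and let $p$ put white noise on one uniformly chosen block. This prior is isotropic, so Corollary~\ref{cor:meas}(a) applies too. For fixed small $\theta$, plain PnP-PGD succeeds with $O(d+\log n)$ measurements, while EPnP-PGD fails for \emph{every} matrix with $o(n)$ rows.

\subsection{An Exactly Solvable Example}

Averaging can also worsen the stationarity measure itself. Let $d$ be odd with $3\le d\le m<n$, and let $m$ divide $n$. Let $\G$ be the group of cyclic shifts of $\mathbb Z_n$, and let $A$ keep every $(n/m)$-th sample. Let $P$ project onto the $d$-dimensional space $V$ of real signals whose frequencies are at most $(d-1)/2$ in absolute value. Let $\widehat P$ project onto the signals in $V$ that vanish at pixel $0$. Take
\[
p=\mathcal N(0,P+\tau^2I),\qquad\widehat p=\mathcal N(0,\widehat P+\tau^2I),\qquad\tau>0,\quad0<\lambda<1 .
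\]
The prior $p$ is shift invariant. Both denoisers are invertible linear maps, with residuals of Lipschitz constant $\sigma^2/(\sigma^2+\tau^2)<1$. Hence the assumptions of \cite{xlt} hold. Their objective is $F=\lambda f+\phi$, where $\phi(x)=\frac12x^\top(\D_\sigma^{-1}-I)x$. Their error $\epsilon_k$ is the suboptimality of $x_k$ for $\phi+\frac12\|\cdot-z_k\|^2$. Let $x_F$ minimize $F$, and set
\[
\beta=\frac1{1+\tau^2+\sigma^2},\qquad
\gamma=\frac{\lambda(\sigma^2+\tau^2)}{\sigma^2+\lambda\tau^2}\cdot\frac mn,\qquad
N=1-\beta+\beta\gamma .
\]

\begin{mythm}\label{thm:example}
In this example, for every $z$,
\[
\|\E_T\D_T(z)-\D_\sigma(z)\|^2=\frac1d\,\E_T\|\D_T(z)-\D_\sigma(z)\|^2 .
\]
Let $\xs\sim p$ and $y=A\xs$. Both algorithms converge. Let $M$ be the limit of any one of $\|\nabla F(x_k)\|^2$, $\epsilon_k$ and $\|x_k-x_F\|^2$. Then
\[
\frac{\E M\ \text{for EPnP-PGD}}{\E M\ \text{for plain PnP-PGD}}=\frac{d}{(1+(d-1)N)^2}.
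\]
In particular, the ratio tends to $d$ as $\sigma,\tau,m/n\to0$.
\end{mythm}

This is consistent with the bias inequality in \cite{xlt}. That inequality compares two denoisers on one orbit of inputs, whereas the two algorithms visit different inputs.

The loss comes from averaging inside the loop. Suppose one instead runs plain PnP-PGD with each $\D_T$ and averages the limits, as in self-ensembling \cite{timofte}. The proof shows that the ratio for the gradient and for the distance is then $1/d$, at every sampling rate.

\begin{myremark}[Scope]
Our results concern exact MMSE denoisers. The lower bounds use models that contain signals of arbitrarily low contrast. They cover the whole step size range $\lambda L_f<1$ of \cite{xlt}, but they do not exclude success with much longer steps when $\tau\ll\sigma$. They are also compatible with the improvements observed at moderate undersampling in \cite{terris,renaud}.
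\end{myremark}

\section{Proofs}

\subsection{Warm-up}

Under Assumption~\ref{as:gmm}, put $c=\sigma^2/(\sigma^2+\tau^2)$ and $b=1-c$. Let $P_{T,j}$ project onto $T^\top\widehat V_j$. Let $\omega_{T,j}(z)$ be the posterior probability of component $j$ given the noisy observation $Tz$. Define
\[
J_{T,j}=T^\top\Sigma_j\big(\Sigma_j+(\sigma^2+\tau^2)I\big)^{-1}T,\qquad
r_T(z)=\sum_j\omega_{T,j}(z)(I-J_{T,j})z .
\]
Finally, let $B(z)=\{u:\|u\|^2\le\ip uz\}$. This is the ball with diameter $[0,z]$. It is convex, and its points have norm at most $\|z\|$.

\begin{mylem}\label{lem:ball}
We have $\D_T(z)=z-c\,r_T(z)$. The vectors $J_{T,j}z$, $r_T(z)$ and $\D_T(z)$ lie in $B(z)$. Moreover,
\[
\|J_{T,j}z\|^2\le\|z\|^2-\dist^2(Tz,\widehat S),\qquad\ip{r_T(z)}z\ge\dist^2(Tz,\widehat S).
\]
\end{mylem}
\begin{proof}
Conditioning on the component gives $\D_T(z)=\sum_j\omega_{T,j}(z)(bI+cJ_{T,j})z$, which is the first claim. A symmetric matrix $H$ with $0\preceq H\preceq I$ satisfies $H^2\preceq H$, so $Hz\in B(z)$. Apply this to $J_{T,j}$, $I-J_{T,j}$ and $bI+cJ_{T,j}$, and use convexity. Since $0\preceq J_{T,j}\preceq P_{T,j}$,
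\[
\|J_{T,j}z\|^2\le\ip{J_{T,j}z}z\le\|P_{T,j}z\|^2\le\|z\|^2-\dist^2(Tz,\widehat S).
\]
Both inequalities follow.
\end{proof}

When $\tau=0$, let $\xi$ be an auxiliary random vector equal to $J_{T,j}z_k$ with probability $\pi_k(T)\omega_{T,j}(z_k)$. Then
\begin{equation}\label{eq:xi}
\E_\xi\,\xi=x_k,\qquad\xi\in B(z_k)\cap\bigcup_TT^\top\widehat S .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:gain}}

\emph{Part (i).} Let $\xi$ be any random vector in $B(z_k)$ with mean $x_k$. Put $\Delta=x_k-x_{k-1}$ and $w=\lambda\nabla f(x_{k-1})$, so that $z_k-x_k=-\Delta-w$. Then
\begin{align*}
\E_\xi\|\xi-x_k\|^2&=\E_\xi\|\xi\|^2-\|x_k\|^2\le\ip{x_k}{z_k-x_k}\\
&=\tfrac12\|x_{k-1}\|^2-\tfrac12\|x_k\|^2-\tfrac12\|\Delta\|^2-\ip w\Delta-\ip w{x_{k-1}} .
\end{align*}
Since $\lambda L_f\le1$, the descent lemma gives
\begin{equation}\label{eq:descent}
\lambda f(x_k)\le\lambda f(x_{k-1})+\ip w\Delta+\tfrac12\|\Delta\|^2 .
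\end{equation}
Also $-\ip w{x_{k-1}}=\lambda\ip{Ax_{k-1}}{y-Ax_{k-1}}\le\lambda\|y\|^2/4$. With $\Phi=\frac12\|\cdot\|^2+\lambda f\ge0$, we obtain
\[
\E_\xi\|\xi-x_k\|^2\le\Phi(x_{k-1})-\Phi(x_k)+\lambda\|y\|^2/4 .
\]
The average of the right side over $k\le t$ is at most $\Gamma_t$.

Taking $\xi=\D_T(z_k)$ with $T\sim\pi_k$ bounds the gain. Taking $\xi$ as in \eqref{eq:xi} gives \eqref{eq:nocancel}, because
\[
\|x_k-\xs\|^2=\E_\xi\|\xi-\xs\|^2-\E_\xi\|\xi-x_k\|^2 .
\]
The optimality of $1/4$ is proved at the end of Section~\ref{sec:example}.

\medskip
\emph{Part (ii).} We use a descent argument of the type in \cite{xu2020,hurault}. Let
\[
\widehat g(z)=-\sigma^2\log\int e^{-\|z-x\|^2/2\sigma^2}d\widehat p(x)\ \ge\ \tfrac12\dist^2(z,\supp\widehat p).
\]
The function $\frac12\|z\|^2-\widehat g(z)$ is a scaled log-Laplace transform. It is therefore convex, and its gradient is $\widehat\D_\sigma$. The tangent inequality for this function reads
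\begin{equation}\label{eq:g}
\widehat g(z')\le\widehat g(z)-\tfrac12\|z-\widehat\D_\sigma(z)\|^2+\tfrac12\|z'-\widehat\D_\sigma(z)\|^2 .
\end{equation}
Choosing $z'=\widehat\D_\sigma(z)$ shows that $\|z-\widehat\D_\sigma(z)\|^2\le2\widehat g(z)$.

Put $g(z)=\E_T\widehat g(Tz)$. Since $\Var_k+\|z_k-x_k\|^2=\E_T\|z_k-\D_T(z_k)\|^2$, both quantities in the statement are at most $2g(z_k)$. The function $\frac12\|\cdot\|^2-g$ is convex with gradient $\E_T\D_T$. So \eqref{eq:g} also holds with $g$ and $\E_T\D_T$ in place of $\widehat g$ and $\widehat\D_\sigma$.

Let $\ell_k=\lambda f(x_{k-1})-\frac12\|\lambda\nabla f(x_{k-1})\|^2$, which is nonnegative because $\lambda L_f\le1$. Inequalities \eqref{eq:descent} and \eqref{eq:g} become
\[
\lambda f(x_k)\le\ell_k+\tfrac12\|x_k-z_k\|^2,\qquad
g(z_{k+1})\le g(z_k)-\tfrac12\|x_k-z_k\|^2+\lambda f(x_k)-\ell_{k+1}.
\]
Hence $g(z_k)+\ell_k$ is nonincreasing.

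At the first step, $\|z_1\|\le\sqrt\lambda\|y\|$ and $2\ell_1=\lambda\|y\|^2-\|z_1\|^2$. Also $2g(0)=\rho_\sigma^2$ and $\|\E_T\D_T(0)\|\le\rho_\sigma$. By \eqref{eq:g}, $2g(z_1)\le\rho_\sigma^2+2\rho_\sigma\|z_1\|+\|z_1\|^2$. Therefore
\[
2g(z_k)\le2g(z_1)+2\ell_1\le(\rho_\sigma+\sqrt\lambda\|y\|)^2,
\]
as required. \qed

\subsection{Proof of Proposition~\ref{prop:generic}}

We show that $\widehat S$ and $T_0\widehat S$ are transverse, by a small-ball and net argument in the spirit of Kashin's splitting \cite{kashin}.

Let $U=I+\theta W$. Fix $v,v'$ with $\|v\|^2+\|v'\|^2=1$. The vector $Y=Uv-T_0Uv'$ is Gaussian with covariance $\theta^2H/n$, where
\[
H=I-\ip v{v'}(T_0+T_0^\top),\qquad0\preceq H\preceq2I,\qquad\tr H\ge n/2 .
\]
Since $\log(1+s)\ge\frac s2\log3$ on $[0,2]$, we have, whatever the mean of $Y$,
\[
\E\exp\Big(-\frac{n\|Y\|^2}{2\theta^2}\Big)\le\det(I+H)^{-1/2}\le3^{-n/8}.
\]
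Markov's inequality gives $\mathbb P(\|Y\|\le\theta/4)\le e^{n/32}3^{-n/8}\le e^{-n/10}$.

Take a $(\theta/24)$-net of the unit sphere of each product $V_i\times V_j$. These nets can be chosen with at most $K^2(49/\theta)^{2d}\le e^{n/20}$ points in total. Also $\mathbb P(\|W\|>3)\le e^{-n/2}$ \cite[Theorem II.13]{davidson}. So with probability at least $1-2e^{-n/20}$, we have $\|W\|\le3$, and $\|Y\|>\theta/4$ at every net point.

On this event $\|U\|\le3/2$, and the linear map $(v,v')\mapsto Y$ has norm at most $3$. Thus $\|Y\|\ge\theta/8$ on all the spheres. By homogeneity and $\|U\|\le3/2$,
\[
\|u-T_0u'\|^2\ge\frac{\theta^2}{144}\big(\|u\|^2+\|u'\|^2\big)\qquad\text{for all } u,u'\in\widehat S .
\]

Given a unit vector $z$, let $u$ and $u'$ be nearest points of $\widehat S$ to $T_0z$ and $z$. Put $s=\dist^2(T_0z,\widehat S)+\dist^2(z,\widehat S)$. Pythagoras gives $\|u\|^2+\|u'\|^2=2-s$, and the triangle inequality gives $\|u-T_0u'\|^2\le2s$. Hence $288s\ge\theta^2(2-s)$, so $s\ge2\theta^2/289$. Now replace $z$ by $Tz$ and average over $T$. Since $T_0T$ is also uniform on $\G$, we get $\alpha^2\ge\theta^2/289$. \qed

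\subsection{Proof of Theorem~\ref{thm:collapse} and Corollary~\ref{cor:meas}}

\emph{Part (i).} Write $x_k=z_k-cr$ with $r=\sum_T\pi_k(T)r_T(z_k)$, and put $s=\ip r{z_k}$. By Lemma~\ref{lem:ball}, $\|r\|^2\le s$. Hence
\begin{align*}
\|x_k-\xd\|^2&=\|z_k-\xd\|^2-2cs+2c\ip r\xd+c^2\|r\|^2\\
&\le\|z_k-\xd\|^2-cs+2c\sqrt s\,\|\xd\|\\
&\le\|z_k-\xd\|^2-\tfrac c2s+2c\|\xd\|^2 .
\end{align*}
For both algorithms, the same lemma gives
\[
\E[s\mid z_k]\ge\alpha^2\|z_k\|^2\ge\alpha^2\big(\tfrac12\|z_k-\xd\|^2-\|\xd\|^2\big).
\]
Moreover $z_k-\xd=(I-\lambda A^\top A)(x_{k-1}-\xd)$, and $\|I-\lambda A^\top A\|\le1$. Therefore
\[
\E\|x_k-\xd\|^2\le\Big(1-\frac{c\alpha^2}4\Big)\E\|x_{k-1}-\xd\|^2+\frac{5c}2\|\xd\|^2 .
\]
Iterating proves (i).

\medskip
\emph{Part (ii).} At a fixed point, use the same notation without indices. We have $cr=z-x=\lambda A^\top A(\xd-x)$, so $\ip r{\xd-x}\ge0$. Thus
\[
bs\le s-c\|r\|^2=\ip rx\le\ip r\xd\le\sqrt s\,\|\xd\| .
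\]
Since $x\in B(z)$, it follows that $\alpha\|x\|\le\alpha\|z\|\le\sqrt s\le\|\xd\|/b$.

\medskip
\emph{The corollary.} Here $\xd$ is the orthogonal projection of $\xs$ onto the row space of $A$. In both cases, $\E\|\xd\|^2\le(m/n)\E\|\xs\|^2$. In $L^2$,
\[
\|x_k-\xs\|_{L^2}\ge\|\xs\|_{L^2}-\|\xd\|_{L^2}-\|x_k-\xd\|_{L^2}.
\]
Apply (i) and use $1+\sqrt{10}/\alpha\le5/\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:law}}

By rescaling the signals, the prior and $\sigma$ together, we may assume that $\|\xs\|=1$.

\medskip
\emph{Part (i).} Expanding the gradient step and using $\lambda L_f\le1$ gives
\[
\|z_{k+1}\|^2\le\|x_k\|^2+2\lambda\ip{Ax_k}{y-Ax_k}+\lambda\|y-Ax_k\|^2
\le\|x_k\|^2+2\lambda\ip{A\xs}{A(\xs-x_k)} .
\]
Take $\xi$ as in \eqref{eq:xi}, and let $v_k^2=\E_\xi\|\xi-x_k\|^2$. Assumption~\ref{as:rip} applies to $\xs$ and to each value of $\xs-\xi$. So
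\[
\lambda\ip{A\xs}{A(\xs-x_k)}\le2a\,\E_\xi\|\xs-\xi\|\le2a(e_k+v_k).
\]
By Lemma~\ref{lem:ball},
\[
\|x_k\|^2=\E_\xi\|\xi\|^2-v_k^2\le\|z_k\|^2-\sum_T\pi_k(T)\dist^2(Tz_k,\widehat S)-v_k^2 .
\]
Combine these three bounds, use $4av_k-v_k^2\le4a^2$, and take expectations:
\[
\E\|z_{k+1}\|^2\le\E\|z_k\|^2-\alpha^2\E\|z_k\|^2+4a\,\E e_k+4a^2 .
\]
Finally, $\|z_k\|^2\ge\|x_k\|^2\ge1-2e_k$. Summing over $k\le t$ gives
\[
(4a+2\alpha^2)\sum_{k=1}^t\E e_k\ge t(\alpha^2-4a^2)-\|z_1\|^2 ,
\]
which proves (i).

\medskip
\emph{Part (ii).} We treat both algorithms at once, and write $\pi$ for their constant weights. Say $\xs\in V_1$. Define $j(T)$ by $V_{j(T)}=TV_1$, and put $R_T=P_{T,j(T)}$. By Assumption~\ref{as:sep},
\begin{equation}\label{eq:sep}
\|R_T-P_1\|\le\eta,\qquad\|P_{T,j}\xs\|\le\tfrac12+\eta\quad\text{for } j\ne j(T).
\end{equation}

\emph{Step 1: the averaged projector.} Let $Q=\sum_T\pi(T)R_T$ and $\nu=\|Q-Q^2\|$. For plain PnP-PGD, $\nu=0$. In general,
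\[
0\preceq Q-Q^2=\sum_T\pi(T)(R_T-Q)^2\preceq\sum_T\pi(T)(R_T-P_1)^2\preceq\eta^2I .
\]
So $\nu\le\eta^2$, and $\nu/a\le1/100$ in both cases of the theorem. We have $\|Q\xs-\xs\|\le\eta$, and $\|Q^{i+1}-Q^i\|\le\nu$ for $i\ge1$. Hence
\begin{equation}\label{eq:powers}
\|Q^i\xs-\xs\|\le\eta+(i-1)\nu\qquad(i\ge1).
\end{equation}

\emph{Step 2: the choice of $\sigma$.} Let
\[
\mathcal Z=\big\{z:\ \|z\|\le2,\ \ \|R_Tz\|\ge\|P_{T,j}z\|+a/5\ \text{ for all $T$ and all $j\ne j(T)$}\big\}.
\]
The weight $\omega_{T,j}(z)$ is proportional to
\[
q_j\det(\Sigma_j+\sigma^2I)^{-1/2}\exp\big(-\tfrac12(Tz)^\top(\Sigma_j+\sigma^2I)^{-1}Tz\big).
\]
As $\sigma\to0$, the logarithm of this expression, multiplied by $\sigma^2$, tends to $\frac12(\|P_{T,j}z\|^2-\|z\|^2)$ uniformly on bounded sets. Hence $\omega_{T,j(T)}\to1$ uniformly on $\mathcal Z$. Also $J_{T,j}\to P_{T,j}$. So for all small enough $\sigma$,
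\begin{equation}\label{eq:select}
\|\D_T(z)-R_Tz\|\le a\eta\qquad(z\in\mathcal Z,\ T\in\G).
\end{equation}

\emph{Step 3: the inputs stay in $\mathcal Z$.} Put $z_0=0$, $t_k=1-(1-a)^k$ and $\mu_k=\max_T\|R_Tz_k-\xs\|$. We prove by induction that
\begin{equation}\label{eq:ind}
\|x_k-Qz_k\|\le a\eta,\qquad\mu_k\le1,\qquad\|x_k-t_k\xs\|\le t_k/20 .
\end{equation}
This holds for $k=0$. Assume it up to index $k$, and put $\bar z=(1-a)x_k+a\xs$. Then
\[
z_{k+1}-\bar z=(\lambda A^\top A-aI)\Big[\sum_T\pi(T)(\xs-R_Tz_k)+(Qz_k-x_k)\Big].
\]
The matrix $\lambda A^\top A-aI$ has norm at most $1$. Its compression to each subspace in Assumption~\ref{as:rip} has norm at most $a/100$. So every projector $R=P_{T,j}$ satisfies
\begin{equation}\label{eq:ripstep}
\|R(z_{k+1}-\bar z)\|\le a(\mu_k/100+\eta)\le a/50 .
\end{equation}
Since $a\le t_{k+1}$ and $\bar z-t_{k+1}\xs=(1-a)(x_k-t_k\xs)$, we get
\[
\|Rz_{k+1}-t_{k+1}R\xs\|\le0.07\,t_{k+1}.
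\]
Together with \eqref{eq:sep}, this gives, for $j\ne j(T)$,
\[
\|R_Tz_{k+1}\|\ge0.92\,t_{k+1},\qquad
\|P_{T,j}z_{k+1}\|\le0.58\,t_{k+1},\qquad
\mu_{k+1}\le1-0.92\,t_{k+1}.
\]
Also $\|z_{k+1}-\xs\|\le\|x_k-\xs\|\le1$. Thus $z_{k+1}\in\mathcal Z$, and \eqref{eq:select} gives the first claim of \eqref{eq:ind} at index $k+1$. The second claim was just shown.

For the third claim, the first claim and \eqref{eq:ripstep} give
\[
\big\|x_{k+1}-Q\big((1-a)x_k+a\xs\big)\big\|\le a(\mu_k/100+2\eta).
\]
The same bound holds at all earlier indices. Unrolling the recursion and using \eqref{eq:powers},
\begin{equation}\label{eq:unroll}
\|x_{k+1}-t_{k+1}\xs\|\le\sum_{i=0}^ka(1-a)^i\Big(3\eta+i\nu+\frac{\mu_{k-i}}{100}\Big).
\end{equation}
The weights $a(1-a)^i$ sum to $t_{k+1}$. After normalization they form a truncated geometric law, whose mean is at most $1/a$. So the right side is at most $t_{k+1}(3\eta+\nu/a+1/100)\le t_{k+1}/20$. This closes the induction.

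\emph{Step 4: the limit.} Let $e_\infty=\limsup e_k$ and $\mu=\limsup\mu_k$. From \eqref{eq:unroll},
\[
e_\infty\le3\eta+\nu/a+\mu/100 .
\]
From \eqref{eq:sep} and \eqref{eq:ripstep}, $\mu_{k+1}\le\mu_k/100+2\eta+e_k$. Hence $\mu/100\le(e_\infty+2\eta)/99$, and so $e_\infty\le4\eta+2\nu/a$. Step 1 now gives both bounds.

\medskip
\emph{The corollary.} For subspaces of equal dimension, $\|\widehat P_j-P_j\|$ is the largest distance from a unit vector of $V_j$ to $\widehat V_j$. This is at most $\theta\|W\|\le3\theta$, so (ii) applies with $\eta=3\theta$. If $a\le\theta/68$, then $a\le\alpha/4$. The bound in (i) is then at least $\frac18\min\{1,\alpha^2/a\}$, and $\alpha^2\ge\theta^2/289$. \qed

\subsection{Proof of Theorem~\ref{thm:example}}\label{sec:example}

Let $\Pi=A^\top A$. Two frequencies of $V$ differ by less than $m$, so $P\Pi P=(m/n)P$. Let $\delta_0$ be the impulse at pixel $0$, and put $w=\sqrt{n/d}\,P\delta_0$. Then $\|w\|=1$ and $\widehat P=P-ww^\top$. Since $P$ commutes with shifts, $\E_T[T^\top ww^\top T]=P/d$.

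The target, plain and averaged denoisers therefore have the form $bI+cQ$, with
\[
Q=\beta P,\qquad Q=\beta\widehat P,\qquad Q=\beta(1-1/d)P,
\]
respectively. Both sides of the first identity in the theorem equal $c^2\beta^2\|Pz\|^2/d^2$. Each denoiser has norm at most $b+c\beta<1$, so each iteration converges to its unique fixed point.

\medskip
\emph{The fixed points.} At a fixed point, put $u=Qz$ and $r=z-u$. Then $x=u+br$ and
\[
cr=z-x=\lambda\Pi(\xs-u-br).
\]
So $r$ lies in the range of $\Pi$, and $r=\lambda'\Pi(\xs-u)$ with $\lambda'=\lambda/(c+b\lambda)$. Note that $\gamma=\lambda'm/n$. With $v=(n/m)P\Pi\xs$, we obtain $Pz=(1-\gamma)u+\gamma v$. Since $u=QPz$,
\begin{equation}\label{eq:h}
u=h(Q)v,\qquad h(s)=\frac{\gamma s}{1-s+\gamma s}.
\end{equation}
The vector $v$ is centred Gaussian with covariance $(1+\tau^2n/m)P$.

\medskip
\emph{The three error measures.} The fixed point for the target denoiser is $x_F$, with $u_F=h(\beta)v=\beta\gamma v/N$. Put $\Delta=u-u_F\in V$. Then
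\[
x-x_F=(I-b\lambda'\Pi)\Delta,\qquad x-\D_\sigma z=c(u-\beta Pz)=cN\Delta .
\]
The first identity gives $\|x-x_F\|^2=\big(1-b\lambda'(2-b\lambda')m/n\big)\|\Delta\|^2$. For the other two measures,
\[
\nabla F(x)=\D_\sigma^{-1}(x-\D_\sigma z),\qquad
\lim_k\epsilon_k=\tfrac12(x-\D_\sigma z)^\top\D_\sigma^{-1}(x-\D_\sigma z),
\]
and $\D_\sigma$ acts on $V$ as the scalar $b+c\beta$. So each choice of $M$ is a positive multiple of $\|\Delta\|^2$, and the multiple is the same for both algorithms.

By \eqref{eq:h} and the identity $\beta(1-\gamma)=1-N$,
\[
\Delta_{\rm plain}=-h(\beta)\ip wv\,w,\qquad
\Delta_{\rm EPnP}=-\frac{h(\beta)}{1+(d-1)N}\,v .
\]
Since $\E\ip wv^2=\E\|v\|^2/d$, the formula for the ratio follows. As $\gamma\le m/n$, we have $N\to0$ in the stated limit.

For self-ensembling, both $x-x_F$ and $\nabla F(x)$ are linear in $\Delta$. Averaging the limits over all orientations gives $\Delta=-h(\beta)v/d$, and hence the ratio $1/d$. \qed

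\medskip
\emph{Optimality of the constant in Theorem~\ref{thm:gain}(i).} The derivation of \eqref{eq:h} remains valid for $\tau=0$ and $\lambda=1$. Take these values, with $n=(d-1)m$ and a fixed $\xs\in V\setminus\{0\}$. Then $\gamma=1/(d-1)$, $v=\xs$ and $\|y\|^2=\|\xs\|^2/(d-1)$.

The limit of EPnP-PGD is $x=u=\beta(1-1/d)Pz$, and its gain there is
\[
\beta^2\Big(\frac1d-\frac1{d^2}\Big)\|Pz\|^2=\frac{\|x\|^2}{d-1}.
\]
As $\sigma\to0$, \eqref{eq:h} gives $x\to h(1-1/d)\xs=\xs/2$. The limiting gain therefore tends to $\lambda\|y\|^2/4$. \qed

\end{document}
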